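# Computing Any Function from One Sum Despite a Colluding Minority

Claude

*Autonomous unpublished manuscript*

## Abstract

Many collaborations on sensitive data rely on one operation: the sites mask their messages with noise that sums to zero, and an aggregator learns the total. Every finite function can be encoded so that this total reveals only its value. However, sites that collude with the aggregator can subtract their own contributions, and the remaining partial sum may reveal much more. This paper constructs, for every finite function, an encoding that is statistically secure against any minority of colluding sites. The coalition learns only the function with the honest inputs fixed, which no one-message protocol can hide. No computational assumption, dealer or interaction is needed. For three sites, the guarantee covers every coalition. The same noise also gives every finite function a statistically private randomized encoding of degree two.

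## 1 Introduction

Institutions that hold private records often need a joint result but cannot pool their data. Sums are the easy case. In the CAPE protocol of Imtiaz, Mohammadi and Sarwate [1], the sites add correlated noise that hides each message and cancels in the total. Because the total noise is fixed, its sum over the honest sites is determined by the noise of the colluders.

The authors of [1] suggest reaching other functions by writing them as a function of a sum of local terms. This leads to a question that they do not consider: can the sum be made to reveal only the desired value, even under collusion? Halevi, Ishai, Kushilevitz and Rabin [2] call such a representation a *robust additive randomized encoding*. They left open whether general functions have one with information-theoretic security.

In this paper we answer the question for an honest majority. Like CAPE, our encoding uses noise that can be removed from the total. Each site guesses its part of a secure computation and hides its result under noise. The aggregator can remove this noise only when the guesses fit together. In that case the guesses produce a pattern with a fixed total, so the honest part of the pattern says nothing new to the colluders.

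**Related Works.** Halevi et al. [2] gave information-theoretic additive encodings for special functions and computational ones for general functions. Their general robust construction uses ideal obfuscation. Bitansky and Freizeit [3] obtained robustness from indistinguishability obfuscation and further assumptions. The closest work is that of Bitansky, Erabelli, Garg and Ishai [4], who proved that every finite function has a statistical additive encoding when no site colludes. Like them, we build a weak encoding and amplify it.

Collusion can be handled with more resources. One message per site suffices if a dealer supplies suitable correlated randomness [5]. Two rounds of shuffling suffice with an honest majority [6].

Ishai and Kushilevitz [7] showed that every function has a randomized encoding of degree three, and that degree two is insufficient for perfect privacy. The case of degree two with statistical privacy was left open [7, 8, 9]. For the multiparty relaxation, degree two was achieved against a minority of the $S$ sites [9], against $\lfloor 2S/3\rfloor$ sites [10], and against any coalition given correlated randomness [11].

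We borrow replicated secret sharing [12], the emulation of parties by committees [13], computation on additive shares [14], and bent functions [15].

**Our Contribution.**

- We give every finite function a statistical additive encoding that is robust against any minority (Theorem 2). More generally, it suffices that any two possible honest sets intersect.
- We obtain robustness against all coalitions for three sites.
- We derive one-message protocols that use only zero-sum noise, or only a shuffler (Proposition 1).
- We give every finite function a statistical encoding of degree two, which is efficient for formulas (Theorem 3). This yields quadratic multiparty encodings that tolerate $S-1$ colluders without setup.

We know of no earlier general statistical additive encoding that tolerates even one colluder, and of no earlier proof of Theorem 3. We cannot exclude very recent independent work. Robust additive encodings against arbitrary coalitions for $S\ge4$ are not obtained here.

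## 2 Data and Privacy Model

**Notation.** We write $[S]=\{1,\dots,S\}$ and $x_H=(x_s)_{s\in H}$. Distance between distributions means total variation distance. For a real function $\mu$ on a finite abelian group, let $\|\mu\|=\sum_y|\mu(y)|$. Convolution is denoted by $*$, and $\mu^{*0}$ is the point mass at zero. Recall that $\|\mu*\nu\|\le\|\mu\|\|\nu\|$ and $\|\mu\otimes\nu\|=\|\mu\|\|\nu\|$.

**Distributed Data Setting.** Site $s\in[S]$ holds $x_s$ in a finite set $X_s$, which we identify with a cyclic group. Put $X=X_1\times\dots\times X_S$. The aggregator wants $f(x)$ for a public function $f$ on $X$. It colludes with a set $C$ of sites, and $H=[S]\setminus C$ is the *honest set*. All parties follow the protocol and are computationally unbounded.

The *residual function* of $x_H$ is the map $x_C\mapsto f(x_H,x_C)$. For $H=[S]$, it is just the value $f(x)$.

**Definition 1 (Robust additive encoding, after [2]).** An additive encoding of $f$ consists of independently randomized maps $\mathrm{Enc}_s$ from $X_s$ to a finite abelian group $G$, and a decoder $\mathrm{Dec}$. It is robust for a family $\mathcal H$ of honest sets, with error $\delta$, if the following hold.

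1. For every $x$, $\Pr[\mathrm{Dec}(\sum_s\mathrm{Enc}_s(x_s))\ne f(x)]\le\delta$.
2. If $H\in\mathcal H$ and $x_H,x'_H$ have the same residual function, then $\sum_{s\in H}\mathrm{Enc}_s(x_s)$ and $\sum_{s\in H}\mathrm{Enc}_s(x'_s)$ are at distance at most $\delta$.

The residual function cannot be hidden, since the coalition can add encodings of any $x_C$ to the honest sum and decode.

**Definition 2 (Signed law).** Let $Y$ be a random group element and $b$ a random bit. The signed law of $(Y,b)$ is
$$M(y)=\mathbb E\big[(-1)^b\,\mathbf 1\{Y=y\}\big].$$

## 3 Robust Additive Encodings

### 3.1 Conventional Approach to Computing from a Sum

Correctness alone is easy. Each site writes its input in its own block of a vector, and the aggregator evaluates $f$ on the sum. This reveals every input.

Some functions allow more. For the OR of bits, a site can encode $0$ as zero and $1$ as a uniform element of a large group. Every partial sum then depends only on the OR of its terms.

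For a general function, secure computation uses interaction or coordinated randomness. Definition 1 allows neither. The sites can guess an execution of a secure protocol, but most guesses will be inconsistent. We must ensure that inconsistent guesses reveal almost nothing, even after the colluders remove their messages.

### 3.2 Proposed Scheme

**Trust/Collusion Model.** Let $\mathcal H=\{H_1,\dots,H_K\}$ be a family of nonempty sets of sites, any two of which intersect. The main example is the family of all sets of size greater than $S/2$. We assume $[S]\in\mathcal H$, since adding it preserves the condition.

We treat $H_k$ as a *committee* and call its smallest member its *leader*. If the honest set is $H_h$, then committee $h$ has no colluder, and every committee has an honest member. Until Theorem 2, $f$ takes values in $\mathbb F_2$.

**Correlated Noise.** For an integer $\lambda\ge1$, let $W=\mathbb F_4^\lambda\times\mathbb F_4^\lambda$. With $\mathrm{Tr}(c)=c+c^2\in\mathbb F_2$, define
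$$q(u,v)=\mathrm{Tr}\Big(\sum_{i=1}^\lambda u_iv_i\Big),\qquad \theta(\rho)=\frac{(-1)^{q(\rho)}}{|W|},\qquad \eta=4^{-\lambda}.$$

A message has $J$ *slots*, each an element of $W$, and one bit $b$. To *mark* a slot, a site draws a fresh uniform $\rho\in W$, adds $\rho$ to the slot, and adds $q(\rho)$ to $b$. The pair $(\rho,q(\rho))$ has signed law $\theta$.

If a slot is marked once in total, the aggregator reads $\rho$ and cancels the noise $q(\rho)$. If it is marked twice, the noise is almost uniform even given the slot. The next lemma makes this precise.

**Lemma 1.**

(a) The signed law of a sum of independent pairs is the convolution of their signed laws.

(b) If $Y$ and $Y'$ have the same distribution, then $(Y,b)$ and $(Y',b')$ are at distance $\frac12\|M-M'\|$, where $M,M'$ are their signed laws.

(c) We have $\|\theta\|=1$, $\sum_\rho\theta(\rho)=\eta$, and $\|\theta^{*m}\|\le\eta$ for all $m\ge2$.

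*Proof.* See Appendix A. ∎

**The Computation to Be Guessed.** A *table* is a function $T:X\to\mathbb F_2$. Its shift by $a\in X$ is $(\sigma_aT)(y)=T(y+a)$. Informally, committee $k$ holds an additive share $a_k$ of $x$. The committees also hold additive shares of the table of $f$, and in step $k$ they shift this table by $a_k$.

Formally, a *record* of committee $k$ is a tuple
$$z_k=\Big(a_k,\ (T_k^i)_{i\in[K]\setminus\{k\}},\ (D_{k,l})_{l\in[K]\setminus\{k\}}\Big),$$
where $a_k\in X$ and the other entries are arbitrary tables. Put $T_1^0=f$ and $T_k^0=0$ for $k>1$. The record $z_k$ determines a further table and an output bit:
$$T_k^k=\sigma_{a_k}T_k^{k-1}+\sum_{l\ne k}D_{k,l},\qquad o_k=T_k^K(0).\tag{1}$$
A collection of records is *consistent* if, for each ordered pair of distinct committees $k,l$ in the collection,
$$D_{k,l}=\sigma_{a_k}T_l^{k-1}+T_l^k.\tag{2}$$
Condition (2) involves only $z_k$ and $z_l$.

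**Lemma 2.**

(a) Consistent tuples $(z_1,\dots,z_K)$ exist, and each satisfies $\sum_ko_k=f(\sum_ka_k)$.

(b) Fix $h$, consistent records $(z_l)_{l\ne h}$, and any $a_h\in X$. Exactly one record $z_h$ with first entry $a_h$ makes the whole tuple consistent.

*Proof.* See Appendix B. ∎

**Detailed Description of the Encoding.** We use two kinds of variables, each with a set of *holders*:

- the record $z_k$, held by the sites of $H_k$;
- a share $a_{s,k}\in X_s$ for each $s\in[S]$ and $k\in[K]$, held by the sites of $H_k\cup\{s\}$.

A *test* consists of an ordered pair of variables $(A,B)$ and a set of allowed pairs of values. There are three kinds:

1. for each variable $A$, a test on $(A,A)$ that allows only equal values;
2. for each $s,k$, a test on $(a_{s,k},z_k)$ requiring that $a_{s,k}$ be coordinate $s$ of $a_k$;
3. for each $k\ne l$, a test on $(z_k,z_l)$ requiring (2).

An assignment of values to all variables is *valid* if it passes every test. Valid assignments correspond bijectively to consistent tuples of records. Tests of the first kind are automatic for a single assignment. Their purpose is to compare the guesses of different sites.

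The two variables of every test have a common holder. For the third kind, this is the condition $H_k\cap H_l\ne\emptyset$. Fix one common holder for each test and call it the *witness*.

Each site guesses a value for every variable it holds. We create one slot for every choice of

- a test on $(A,B)$,
- a holder $s$ of $A$ and a holder $s'$ of $B$, and
- a pair $(\alpha,\beta)$ that the test forbids.

This slot is marked according to three rules:

- site $s$ marks it if its guess for $A$ is $\alpha$;
- site $s'$ marks it if its guess for $B$ is $\beta$;
- the witness marks it if its own guesses satisfy both $A\ne\alpha$ and $B\ne\beta$.

A site with several roles applies each rule separately. The number $J$ of slots does not depend on $\lambda$.

**Lemma 3.**

(a) If all sites' guesses agree with one valid assignment, every slot is marked exactly once.

(b) Let $H\in\mathcal H$. The sites of $H$ together mark every slot at most once if and only if their guesses agree with a valid assignment. This assignment is unique.

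*Proof.* In a valid assignment, $A=\alpha$ and $B=\beta$ cannot both hold for a forbidden pair. Hence exactly one of the three rules applies. This proves (a) and the "if" part of (b).

Conversely, suppose that $H$ marks no slot twice. The holders of each variable include a committee, so each variable has a holder in $H$. If two such holders guessed different values $\alpha,\beta$, they would both mark a slot of that variable's equality test. Thus the guesses of $H$ define a unique assignment to all variables.

Suppose this assignment fails a test on $(A,B)$, with values $(\alpha,\beta)$. Choose holders $s,s'\in H$ of $A$ and $B$, possibly equal. The corresponding slot is marked under both of the first two rules, a contradiction. ∎

> **Algorithm 1: Weak encoding at site $s$**
>
> **Require:** input $x_s$ and parameter $\lambda$.
>
> 1. Guess every variable held by $s$, uniformly and independently.
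> 2. Start from $(Y,b)=(0,0)\in W^J\times\mathbb F_2$ and mark the slots according to the three rules.
> 3. For each committee $k$ led by $s$, compute $o_k$ from the guess for $z_k$ and add it to $b$.
> 4. If the guesses satisfy $\sum_ka_{s,k}\ne x_s$, add a fresh uniform bit to $b$.
> 5. **Return** $(Y,b)$.

**Theorem 1 (Privacy of Algorithm 1).** Let $H\in\mathcal H$, and let $(Y,b)$ be the sum of the outputs of the sites in $H$.

(a) For two inputs with the same residual function, the distributions of $(Y,b)$ are at distance at most $\eta$.

(b) For $H=[S]$, there is $\gamma\in(0,1]$, independent of $x$ and $\lambda$, such that the signed law $M$ of $(Y,b)$ satisfies
$$\big\|M-\gamma(-1)^{f(x)}\theta^{\otimes J}\big\|\le\eta.\tag{3}$$

**Remark 1.** The signal $\gamma$ is very small, but it stays fixed as $\eta\to0$. We can therefore choose the number of repetitions first and then make their total leakage negligible.

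*Proof.* Write $H=H_h$ and $C=[S]\setminus H$. The input is used only in Step 4, so the distribution of $Y$ does not depend on $x_H$. By Lemma 1(b), it suffices to study the signed law $M$.

*Removing inconsistent guesses.* Condition on the guesses of $H$, and let $m_j$ be the number of marks that $H$ puts in slot $j$. If some site of $H$ adds a uniform bit in Step 4, the conditional signed law is zero. Otherwise, by Lemma 1(a), it equals
$$(-1)^{o_H}\bigotimes_{j=1}^J\theta^{*m_j},$$
where $o_H$ is the sum of the bits added by $H$ in Step 3. If some $m_j\ge2$, this function has norm at most $\eta$ by Lemma 1(c).

Let $N_H$ be the number of possible joint guesses of $H$. Let $\mathcal V(x_H)$ be the set of valid assignments with $\sum_ka_{s,k}=x_s$ for all $s\in H$. Averaging over the guesses and applying Lemma 3(b), we get $\|M-M^\circ\|\le\eta$, where
$$M^\circ=\frac1{N_H}\sum_{\mathcal V(x_H)}(-1)^{o_H}\bigotimes_j\theta^{*m_j}.\tag{4}$$

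*Reindexing the sum.* Let $\Omega$ be the set of tuples
$$\omega=\big((z_l)_{l\ne h},\ (a_{s,h})_{s\in C}\big)$$
whose records are consistent. This set does not depend on $x_H$.

Restriction is a bijection from $\mathcal V(x_H)$ to $\Omega$. Indeed, $\omega$ fixes all shares $a_{s,l}$ with $l\ne h$, as coordinates of the $a_l$. For $s\in H$, the equation $\sum_ka_{s,k}=x_s$ then fixes $a_{s,h}$. All coordinates of $a_h$ are now known, and Lemma 2(b) gives exactly one completion $z_h$.

*Evaluating a term.* The variables $z_h$ and $(a_{s,h})_{s\in H}$ are held only by sites of $H$. So $\omega$ alone determines every variable that has a holder in $C$. In particular, it determines:

- the number $c_j(\omega)$ of marks that $C$ would put in slot $j$ under this assignment;
- the sum $o_C(\omega)$ of the output bits of the committees led from $C$;
- the values $x_s(\omega)=\sum_ka_{s,k}$ for $s\in C$.

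The marks have a fixed total by Lemma 3(a), so $m_j=1-c_j(\omega)$. Lemma 2(a) gives $o_H=f(x_H,x_C(\omega))+o_C(\omega)$. Substituting in (4),
$$M^\circ=\frac1{N_H}\sum_{\omega\in\Omega}(-1)^{f(x_H,\,x_C(\omega))+o_C(\omega)}\bigotimes_j\theta^{*(1-c_j(\omega))}.\tag{5}$$

The right side depends on $x_H$ only through its residual function. Two inputs with the same residual function therefore have signed laws within $2\eta$ in norm, and Lemma 1(b) proves (a).

For $H=[S]$, all $c_j$ and $o_C$ vanish. Then (5) gives (3) with $\gamma=|\Omega|/N_{[S]}$. This is positive by Lemma 2(a), and at most one because distinct assignments give distinct joint guesses. ∎

### 3.3 Utility Analysis

Given $\gamma$ and a security parameter $\kappa\ge1$, set
$$R=\text{the least odd integer}\ \ge 8\kappa/\gamma^2,\qquad \lambda=\big\lceil(\kappa+\log_2R)/2\big\rceil.\tag{6}$$
Then $R\eta\le2^{-\kappa}$.

**Lemma 4.** Suppose that the signed law of $(Y,b)$ satisfies (3), with parameters (6). The majority of $R$ independent copies of
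$$\hat b=b+\sum_jq(Y_j)$$
equals $f(x)$ except with probability $2^{-\kappa}$.

*Proof.* We have $\sum_y\theta^{\otimes J}(y)(-1)^{\sum_jq(y_j)}=1$ and $\eta\le1/R\le\gamma/2$. Hence (3) gives
$$\mathbb E(-1)^{\hat b+f(x)}\ge\gamma-\eta\ge\gamma/2.$$
Each copy is correct with probability at least $\frac12+\frac\gamma4$. By Hoeffding's inequality, the majority fails with probability at most $e^{-R\gamma^2/8}\le2^{-\kappa}$. ∎

**Theorem 2 (Main result).** Let $f$ be any function on $X$, and let $\mathcal H$ be a pairwise intersecting family of nonempty sets of sites. For every $\kappa\ge1$, $f$ has an additive encoding with error $2^{-\kappa}$ that is robust for $\mathcal H$, for $[S]$, and for all singletons. The group is $\mathbb F_2^\ell$ with $\ell=O(\kappa^2)$, where the constant depends on $f$ and $S$.

In particular, every $f$ has an encoding robust against all coalitions of fewer than $S/2$ sites. For $S=3$, it has one robust against all coalitions.

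*Proof.* Suppose first that $f$ is Boolean. Let $\mathrm{Enc}_s$ consist of $R$ independent runs of Algorithm 1. Correctness follows from Theorem 1(b) and Lemma 4. For $H\in\mathcal H$, Theorem 1(a) bounds the privacy error by $R\eta\le2^{-\kappa}$. The length is $R(4\lambda J+1)=O(\kappa^2)$.

To cover singletons, each site first replaces $x_s$ by a fixed representative of the inputs with the same residual function. This changes neither $f(x)$ nor the residual function of any $x_H$. Equivalent inputs of one site now have identically distributed encodings.

If $f$ has $p$ output bits, encode each independently with parameter $\kappa+\lceil\log_2p\rceil$. Equal residual functions for $f$ give equal residual functions for each bit, and the errors add.

Finally, sets of size greater than $S/2$ intersect pairwise. For $S=3$, every nonempty set is either such a set or a singleton. ∎

### 3.4 Scope of the Scheme

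The encoding can be used with any mechanism that reveals only a sum. Algorithm 2 uses zero-sum noise in the manner of CAPE, generated from pairwise keys as in [16].

> **Algorithm 2: One-message computation of $f$**
>
> **Require:** an independent uniform key $k_{\{s,s'\}}\in G=\mathbb F_2^\ell$ for each pair of sites.
>
> 1. Site $s$ computes $e_s=\sum_{s'\ne s}k_{\{s,s'\}}$, so that $\sum_se_s=0$.
> 2. Site $s$ sends $\mathrm{Enc}_s(x_s)+e_s$.
> 3. The aggregator adds the messages and applies $\mathrm{Dec}$.

**Proposition 1.** In Algorithm 2, the joint view of the aggregator and any minority of sites can be simulated, within distance $2^{-\kappa}$, from their inputs and the residual function. The same guarantee is achievable without keys in one round of the shuffle model, where the aggregator receives the multiset of all messages.

*Proof.* Condition on the keys known to the coalition. The keys inside $H$ make $(e_s)_{s\in H}$ uniform subject to $\sum_{s\in H}e_s=\sum_{s\in C}e_s$. Thus the honest messages can be sampled from these known keys and $\sum_{s\in H}\mathrm{Enc}_s(x_s)$. The simulator samples this sum using any input with the given residual function, and Theorem 2 bounds the distance.

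For shuffling we use the following result of Ishai et al. [17]. For every $G$, $S$ and $\delta>0$ there is a number $L$ with this property: if at most $S$ senders each split an element of $G$ into $L$ uniform additive shares, the multiset of shares is within $\delta$ of a distribution that depends only on the total.

Let each site send $L$ such shares of its encoding. Apply the result to the honest senders, taking both $\delta$ and the encoding error to be $2^{-\kappa-1}$. ∎

**Remark 2 (Some error is necessary).** Perfect encodings do not exist in general [2]. For example, take equality of two inputs in $\{0,1,2\}$. For each character of $G$, the Fourier coefficients of the sum form a $3\times3$ matrix of rank at most one. Perfect privacy makes this matrix $\alpha I+\beta\mathbf 1\mathbf 1^\top$, which forces $\alpha=0$. The sum is then independent of the inputs.

**Remark 3 (Cost).** Theorem 2 is a feasibility result. Counting the guesses gives $1/\gamma\le2^{O(SK^2|X|)}$, so our bound on the constant in $O(\kappa^2)$ is doubly exponential in the total input length.

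## 4 Application of the Noise: Encodings of Degree Two

A *randomized encoding* of $f:\{0,1\}^n\to\{0,1\}^p$ with error $\delta$ is a map $\hat f(x,r)$, where $r$ is a uniform bit string, with two properties. A decoder recovers $f(x)$ from $\hat f(x,r)$ except with probability $\delta$. Inputs with the same value of $f$ give distributions at distance at most $\delta$.

The *degree* of $\hat f$ is the largest total degree of an output bit as a polynomial in $(x,r)$ over $\mathbb F_2$. Algorithm 1 has degree greater than two, because a guess decides whether $q(\rho)$ is added. We now always add the noise, and let the guess decide whether it can be removed.

**Theorem 3.** Every $f:\{0,1\}^n\to\{0,1\}^p$ has a randomized encoding of degree two with error $2^{-\kappa}$. If $f$ is computed by formulas of total size $L$, then encoding and decoding take time polynomial in $L$ and $\kappa$.

*Proof.* Let $p=1$ first. The randomness has three parts:

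- bits $g_a$ for the nonzero $a\in\mathbb F_2^n$;
- a vector $\mu\in\mathbb F_2^n$;
- an element $(u_j,v_j)\in W$ for each pair $j=(a,a')$ of points of $\mathbb F_2^n$ with $a<a'$ in a fixed order.

Let $J$ be the number of these pairs. Put $g_0=1+\sum_{a\ne0}g_a$, so that $g$ is a uniform vector of odd weight. Fix $\zeta\in\mathbb F_4\setminus\mathbb F_2$ and define
$$c_j=(1+g_a)+\zeta(1+g_{a'}).$$
Then $c_j=0$ exactly when $g_a=g_{a'}=1$. The weak encoding is $(Y,b)$, where
$$Y_j=(c_ju_j,\ c_j^2v_j),\qquad b=\sum_ag_af(a)+\Big\langle\mu,\ x+\sum_ag_aa\Big\rangle+\sum_jq(u_j,v_j).$$

Both $c_j$ and $c_j^2=(1+g_a)+\zeta^2(1+g_{a'})$ are affine in the random bits. Multiplication in $\mathbb F_4$ is bilinear over $\mathbb F_2$, and the trace is linear. Hence every output bit has degree at most two.

The distribution of $Y$ does not depend on $x$. To compute the signed law, condition on $g$. Averaging over $\mu$ gives the factor $\mathbf 1\{\sum_ag_aa=x\}$. The pairs $(Y_j,q(u_j,v_j))$ are independent, and there are two cases.

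- If $c_j\ne0$, then $c_j^3=1$. The map $(u_j,v_j)\mapsto Y_j$ is a bijection that preserves $q$, so the pair has signed law $\theta$.
- If $c_j=0$, then $Y_j=0$. The signed law has norm $\eta$ by Lemma 1(c).

If $g$ has weight at least three, some $c_j$ vanishes. All such $g$ together contribute norm at most $\eta$. If $g$ has weight one, no $c_j$ vanishes, and only the indicator of $x$ contributes. Thus (3) holds with $\gamma=2^{1-2^n}$.

Take $R$ independent copies with parameters (6). Lemma 4 gives correctness, and Lemma 1(b) gives privacy error at most $R\eta\le2^{-\kappa}$. Several output bits are handled separately, as in Theorem 2.

For efficiency we use a theorem of Applebaum, Ishai and Kushilevitz [8]. Formulas of total size $L$ have a randomized encoding $F(x,r)$ with zero error, polynomial-time encoding and decoding, and $N=\mathrm{poly}(L)$ output bits, each depending on at most four bits of $(x,r)$.

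Apply our construction independently to each of these $N$ functions of at most four bits, with error $\delta/N$. The result has degree two in all variables and size $O(N\log^2(N/\delta))$. Decoding recovers $F(x,r)$, and hence $f(x)$, except with probability $\delta$.

For fixed $(x,r)$, the result is within $\delta$ of a distribution determined by $F(x,r)$: for each output bit, encode a fixed preimage of its value. The distribution of $F(x,r)$ depends only on $f(x)$. The privacy error is therefore at most $2\delta$, and we take $\delta=2^{-\kappa-1}$. ∎

**Proposition 2.** The secure computation of any finite function of $S$ sites reduces, with error $2^{-\kappa}$, to one ideal evaluation of a quadratic map with public output. The reduction needs no setup. Any $S-1$ sites learn only $f(x)$, up to this error.

*Proof.* Site $s$ supplies $x_s$ and a uniform string $r_s$. The map is $\hat f(x,\sum_sr_s)$, which has degree two. Given the strings of any $S-1$ sites, the sum $\sum_sr_s$ is uniform, so Theorem 3 applies. ∎

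## 5 Conclusions

One sum suffices to compute any finite function with statistical security against a colluding minority, revealing only the residual function. The construction uses noise that can be cancelled only when independent guesses describe a consistent computation. A variant of this noise reduces the degree of statistical randomized encodings from three to two.

Our proof of robustness needs the honest sets to intersect, both to give every variable an honest holder and to give every test a witness. Whether every function of four or more sites has an additive encoding robust against all coalitions remains open. It would also be useful to know which functions have short robust encodings.

## Appendix

### A Proof of Lemma 1

Part (a) follows from independence and $(-1)^{b+b'}=(-1)^b(-1)^{b'}$.

For (b), observe that
$$\Pr[Y=y,\,b=\beta]=\tfrac12\big(\Pr[Y=y]+(-1)^\beta M(y)\big).$$
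Subtract the same expression for $(Y',b')$ and sum the absolute values over $y$ and $\beta$. The result is $\|M-M'\|$, which is twice the distance.

For (c), $\|\theta\|=1$ is immediate. For $u\ne0$, the map $v\mapsto q(u,v)$ is a nonzero $\mathbb F_2$-linear form. Hence $\sum_\rho\theta(\rho)=\Pr[u=0]=\eta$.

For $\rho=(u,v)$ and $y=(u',v')$, we have
$$q(\rho)+q(\rho+y)=q(u,v')+q(u',v)+q(y).$$
This is a nonconstant affine function of $\rho$ unless $y=0$. So $\theta*\theta$ equals $1/|W|$ at zero and vanishes elsewhere. For $m\ge2$, it follows that
$$\|\theta^{*m}\|\le\|\theta*\theta\|=16^{-\lambda}\le\eta.\qquad∎$$

### B Proof of Lemma 2

(a) Choose all $a_k$ and all tables $T_l^i$ with $i\in[K]\setminus\{l\}$ arbitrarily. For $k=1,\dots,K$ in order, define the tables $D_{k,l}$ by (2) and then $T_k^k$ by (1). Every table needed at step $k$ is already defined, so this gives a consistent tuple.

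In any consistent tuple, (1) and (2) imply
$$\sum_lT_l^k=\sigma_{a_k}T_k^{k-1}+\sum_{l\ne k}\big(D_{k,l}+T_l^k\big)=\sigma_{a_k}\sum_lT_l^{k-1}.$$
Since $\sum_lT_l^0=f$, induction gives $\sum_lT_l^K=\sigma_{a_1+\dots+a_K}f$. Evaluating at zero proves the claim.

(b) The conditions still to be met are (2) for the pairs $(h,l)$ and $(i,h)$, with $l,i\ne h$. Those for $(h,l)$ determine each $D_{h,l}$ from $a_h$ and $z_l$. Those for $(i,h)$ read
$$T_h^i=\sigma_{a_i}T_h^{i-1}+D_{i,h}.$$
Starting from the fixed table $T_h^0$, they determine $T_h^1,\dots,T_h^K$ in order, with (1) supplying the step $i=h$. Each table in $z_h$ is thus determined by exactly one condition, and no condition is left over. The completion exists and is unique. ∎
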